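# Minimizing L♮-convex Functions under a Linear Inequality Constraint with O(n² log(nK)) Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Hayashi, and Nagano gave an $\mathrm O(\mathbf{SFM}\log K\log B)$ bound for minimizing the piecewise linear extension of an L♮-convex function under one linear inequality with a positive normal vector. Here $K$ is the width of the effective domain, $B$ bounds the integral data, and $\mathbf{SFM}$ is the cost of submodular function minimization. We remove the dependence on $B$. Suppose that the function is real-valued in $n$ variables, that its effective domain is bounded and full-dimensional with known least and greatest elements, and that the inequality has arbitrary real coefficients. Our deterministic algorithm finds an exact optimal solution with $\mathrm O(n^2\log(nK))$ function evaluations and $\mathrm O(n^{\omega+1}\log(nK))$ operations of exact real arithmetic, where $\omega>2$ is any attainable exponent of matrix multiplication. Further inequalities with integral data can be added, at a cost that depends on their number and coefficients but not on the function values.

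## 1. Introduction

L♮-convex functions, studied systematically by Murota [15], extend submodular set functions to the integer lattice. Fujishige, Hayashi, and Nagano [7] considered minimizing the convex extension of such a function under a linear inequality. For integral data and a positive normal vector, their Theorem 4.2 gives the bound $\mathrm O(\mathbf{SFM}\log K\log B)$ by bisection on the Lagrange multiplier.

Faster tools have appeared since. Ene and Nguyen [5] minimize a submodular function with $\mathrm O(n^2\log n)$ evaluations. Substituting this for $\mathbf{SFM}$ would give $\mathrm O(n^2\log n\log K\log B)$ evaluations. General cutting-plane methods [12, 19] reach accuracy $(nKB)^{-\mathrm O(1)}$ with $\mathrm O(n^2\log(nKB))$ evaluations, and Gupta and Zhu [10] use them for the related line search problem. The exact oracle methods of Jiang [11] and of Dadush, Végh, and Zambelli [3] depend on denominators or condition numbers, and hence on the constraint. For line search, bounds free of the data are obtained by parametric search [14, 16] or by about $n^2$ submodular minimizations [8].

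Even without the constraint, the data-independent bounds known to us for general $K$ are nearly cubic in $n$ when the computation is polynomial. The scaling algorithm, as analyzed in [13], uses $\mathrm O(n\log K)$ submodular minimizations. Jiang's method uses roughly $n^3+n^2\log K$ evaluations, or $\mathrm O(n^2\log(nK))$ with exponential computation.

We solve the constrained problem exactly with $\mathrm O(n^2\log(nK))$ evaluations and $\mathrm O(n^{\omega+1}\log(nK))$ real arithmetic operations (Theorem 4.5). We keep the assumptions of [7] on the domain and drop integrality and positivity. When $K$ is polynomial in $n$, the number of evaluations matches the bound of [5] for a single unconstrained submodular minimization.

Two ideas are used. First, we evaluate gradients only at points well inside a region of linearity. The resulting cuts have a margin that does not depend on the function values. Second, the optimum may lie arbitrarily close to one end of a lattice edge, and no fixed precision can then distinguish it from that end. In this case we search for the two ends simultaneously. We show that one of the two searches can always be given a cut with a margin, although the optimal multiplier is unknown (Theorem 3.4).

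Reducing the dimension by discovering integral equations goes back to [9, 11]. Continuing one cutting-plane run through all the reductions is the main idea of [5], where the equations come from dual certificates. Chord slopes were used as trial multipliers in [4], and advancing one of two searches at a time is familiar from bridge finding in the plane [17].

Section 2 states the problem. Section 3 derives the cuts from the Lagrangian function. Section 4 gives the algorithm and proves the main theorem, and Section 5 treats additional integral constraints.

## 2. Definitions and Problem Description

Let $E=\{1,\dots,n\}$, and let $\chi_X$ be the characteristic vector of $X\subseteq E$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Put
$$\mathcal A=\{\chi_i\mid i\in E\}\cup\{\chi_i-\chi_j\mid i<j\}.$$
The hyperplanes
$$\langle a,x\rangle=k\qquad(a\in\mathcal A,\ k\in\mathbf Z)\tag{2.1}$$
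divide $\mathbf R^E$ into the *Freudenthal cells*. These are the simplices with vertices $z+\chi_{X_0},\dots,z+\chi_{X_n}$, where $z\in\mathbf Z^E$ and $\emptyset=X_0\subset\dots\subset X_n=E$. The face containing $x$ in its relative interior is the *carrier* of $x$.

Let $f:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$ be L♮-convex and given by an evaluation oracle. We make the following assumption.

(A) The effective domain $\mathrm{dom}f$ is bounded and full-dimensional, and its least and greatest elements are given.

After a translation these elements are $\mathbf 0$ and $\bar u$. Put $K=\max\{2,\|\bar u\|_\infty\}$. We use the following standard facts [6, 15].

- The set $\mathrm{dom}f$ is closed under componentwise maximum and minimum.
- Its convex hull $D$ is a union of cells, and $D\cap\mathbf Z^E=\mathrm{dom}f$. Thus $D$ is defined by the *domain inequalities* $\langle a,z\rangle\le\max_{x\in D}\langle a,x\rangle$ $(a\in\pm\mathcal A)$, whose right-hand sides are integers.
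- The extension $\hat f$ of $f$ that is affine on every cell of $D$ and $+\infty$ outside $D$ is convex.

For arbitrary $w\in\mathbf R^E$ and $\beta\in\mathbf R$, our problem is
$$(P):\quad\text{Minimize }\hat f(x)\quad\text{subject to }\langle w,x\rangle\le\beta,\ \ x\in\mathbf R^E.$$

An *operation* is a real addition, subtraction, multiplication, division, square root or comparison, or the rounding to an integer of a number polynomially bounded in $n$ and $K$. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied, and hence inverted, in $\mathrm O(n^\omega)$ operations.

A *flat* is a nonempty intersection $A$ of hyperplanes (2.1), or $\mathbf R^E$ itself. Let $v_A$ denote the orthogonal projection of $v$ onto the linear space parallel to $A$. A point $x\in A$ is *$r$-generic in $A$* if
$$\mathrm{dist}(\langle a,x\rangle,\mathbf Z)>r\|a\|\qquad(a\in\mathcal A,\ a_A\ne\mathbf 0).$$
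The ball $\{z\in A\mid\|z-x\|\le r\}$ then lies in the carrier of $x$. If $x\in D$, the function $\hat f$ is affine on this ball. Its value at $x$ and its gradient $y=y_A$ along $A$ are obtained from at most $n+1$ evaluations, and
$$\hat f(z)\ge\hat f(x)+\langle y,z-x\rangle\qquad(z\in A).\tag{2.2}$$

Finally, $z$ is *$\delta$-separated* if every $\langle a,z\rangle$ $(a\in\mathcal A)$ is an integer or has distance at least $\delta$ from $\mathbf Z$. Integral points are $1$-separated.

## 3. The Lagrangian Function and Cuts with a Margin

Fix $M\ge\max\{10,\sqrt nK\}$, so that $D$ has diameter at most $M$. The value of $M$ is chosen in (4.5). Throughout this section, suppose that $H=\{x\mid\langle w,x\rangle=\beta\}$ meets $D$, and let $\varphi^*$ be the minimum of $\hat f$ on $H$. By linear programming duality there is $\lambda^*\in\mathbf R$ such that
$$L(z):=\hat f(z)+\lambda^*(\beta-\langle w,z\rangle)-\varphi^*\ge0\qquad(z\in\mathbf R^E).\tag{3.1}$$
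The minimizers of $\hat f$ on $H$ are exactly the zeros of $L$ on $H$. The function $L$ appears only in the analysis.

**Proposition 3.1**: *At least one of the following holds.*

(a) *$L$ has an $M^{-14}$-separated zero on $H$.*

(b) *$L$ has integral zeros $u,u'$ with $0<\beta-\langle w,u\rangle\le M^{-13}(\langle w,u'\rangle-\beta)$.*

(c) *Statement* (b) *holds with $(w,\beta)$ replaced by $(-w,-\beta)$.*

(Proof) Take a zero of $L$ on $H$. On its carrier $L$ is affine and nonnegative, and so vanishes identically. The carrier has vertices $u,u'$ with $\langle w,u\rangle\le\beta\le\langle w,u'\rangle$. If either lies on $H$, then (a) holds.

Otherwise $x^*=(1-t)u+tu'\in H$ for some $t\in(0,1)$, and
$$\frac{\beta-\langle w,u\rangle}{\langle w,u'\rangle-\beta}=\frac t{1-t}.$$
If $t<M^{-14}$ we have (b), and if $1-t<M^{-14}$ we have (c). In the remaining case $x^*$ satisfies (a), since $\langle a,u'-u\rangle\in\{0,\pm1\}$ for all $a\in\mathcal A$. □

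Call a pair $(A,x)$ *$r$-admissible for $z^*$* if $A$ is a flat containing $z^*$, the point $x$ is $r$-generic in $A$, and
$$|\langle w,z^*\rangle-\beta|\le\tfrac M3\,|\langle w,x\rangle-\beta|.\tag{3.2}$$
A nonzero vector $c=c_A$ is an *$\varepsilon$-cut at $x$ for $z^*$* if $\langle c,x-z^*\rangle\ge\varepsilon\|c\|$.

**Lemma 3.2**: *Let $(A,x)$ be $r$-admissible for a zero $z^*$ of $L$, with $x\in D$. Then $q=y-\lambda^*w_A$ satisfies*
$$r\|q\|\le L(x)\le\langle q,x-z^*\rangle\le M\|q\|.\tag{3.3}$$

(Proof) If $q\ne\mathbf 0$, then $0\le L(x-rq/\|q\|)=L(x)-r\|q\|$. This gives the first inequality, which is trivial when $q=\mathbf 0$. The second follows from (2.2) and $L(z^*)=0$, and the third from $\|x-z^*\|\le M$. □

The next lemma lists the cuts that are available from one point.

**Lemma 3.3**: *Let $(A,x)$ be $r$-admissible for a zero $z^*$ of $L$. Put $\rho=\|w_A\|$ and $s=r/M^2$.*

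(C1) *If $x$ violates a domain inequality $\langle a,z\rangle\le k$, then $a_A$ is an $s$-cut.*

(C2) *Suppose that $x\in D$ and $|\langle w,x\rangle-\beta|\le s\rho$. Let $c$ be the component of $y$ orthogonal to $w_A$. If $c\neq\mathbf 0$, it is an $s$-cut. If $c=\mathbf 0$, the point of $A\cap H$ nearest to $x$ minimizes $\hat f$ on $H$.*

(C3) *Suppose that $|\langle w,x\rangle-\beta|>s\rho$, and that $z^*$ lies on $H$ or on the side opposite to $x$. Then $\mathrm{sign}(\langle w,x\rangle-\beta)\,w_A$ is an $s$-cut.*

(Proof) In (C1) we have $\langle a_A,x-z^*\rangle\ge\langle a,x\rangle-k>0$. Hence $a_A\ne\mathbf 0$, and genericity gives $\langle a,x\rangle-k>r\|a\|$. In (C3) the inner product of the stated vector with $x-z^*$ exceeds $s\rho$.

In (C2), inequality (3.2) gives $|\langle w,x-z^*\rangle|\le r\rho/2$. The vector $q-c$ is the component of $q$ along $w_A$, so (3.3) yields
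$$\langle c,x-z^*\rangle\ge r\|q\|-\tfrac r2\|q\|=\tfrac r2\|q\|\ge\tfrac r2\|c\|.$$
If $c=\mathbf 0$, this forces $q=\mathbf 0$. By (3.3), $L$ then vanishes on the ball of radius $r$ about $x$ in $A$. The nearest point of $A\cap H$ is within distance $s$ of $x$, so it is a zero of $L$. □

In case (a) of Proposition 3.1 these rules cover every $x$. In case (b) we use one pair for $u$ and another for $u'$. The rules then fail only when each point is away from $H$ and on the same side as its target. The following theorem covers this situation.

**Theorem 3.4**: *Let $u,u'$ be as in Proposition* 3.1(b). *Let $(A,x)$ and $(A',x')$ be $M^{-1}$-admissible for $u$ and $u'$, respectively, with $x,x'\in D$ and gradients $y,y'$. Put $\rho=\|w_A\|$ and $\rho'=\|w_{A'}\|$, and suppose that*
$$h:=\beta-\langle w,x\rangle>M^{-3}\rho,\qquad h':=\langle w,x'\rangle-\beta>M^{-3}\rho'.\tag{3.4}$$
*Define*
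$$d=h+h',\qquad\lambda=\frac{\hat f(x')-\hat f(x)}d,\qquad p=y-\lambda w_A,\qquad p'=y'-\lambda w_{A'}.$$

(D1) *If $d\le M^5\rho$, then $-w_A$ is an $M^{-4}$-cut at $x$ for $u$.*

*If $d>M^5\rho$, the following hold.*

(D2) *If $p=p'=\mathbf 0$, the point where the segment $[x,x']$ meets $H$ minimizes $\hat f$ on $H$.*

(D3) *If $p\ne\mathbf 0$ and $\|p'\|\le M^5\|p\|$, then $p$ is an $M^{-4}$-cut at $x$ for $u$.*

(D4) *If $\|p'\|>M^5\|p\|$, then $p'+\kappa w_{A'}$, with $\kappa=\|p'\|/(4M^3d)$, is an $M^{-4}$-cut at $x'$ for $u'$.*

(Proof) Put $h_*=\beta-\langle w,u\rangle$ and $h'_*=\langle w,u'\rangle-\beta$. By assumption and (3.2),
$$0<h_*\le M^{-13}h'_*,\qquad h'_*\le Mh'.\tag{3.5}$$
Put $\mu=\lambda-\lambda^*$, $g=L(x)$, and $g'=L(x')$. Then $g'-g=\mu d$, and the vectors of Lemma 3.2 are $q=p+\mu w_A$ and $q'=p'+\mu w_{A'}$. From (3.3) and $g\ge0$ we obtain
$$\langle p,x-u\rangle\ge\|q\|/M+\mu(h-h_*),\tag{3.6}$$
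$$\langle p',x'-u'\rangle\ge g'-\mu(h'-h'_*)\ge\mu(h+h'_*).\tag{3.7}$$

(D1) Here $\rho>0$, and (3.5) gives $h_*\le M^{-12}d\le M^{-7}\rho$. Hence $\langle-w_A,x-u\rangle=h-h_*\ge M^{-4}\rho$.

(D2) The affine function $\ell(z)=\hat f(x)+\lambda\langle w,z-x\rangle$ agrees with $\hat f$ at $x$ and $x'$. It has a constant value $\ell_H$ on $H$, so the stated point has objective value at most $\ell_H$. By (2.2), $\hat f\ge\ell$ on $A\cup A'$. Choose $t$ with $(1-t)u+tu'\in H$. Since $L(u)=L(u')=0$, we have $\varphi^*=(1-t)\hat f(u)+t\hat f(u')\ge\ell_H$.

(D3) If $\mu\ge0$ and $h_*\le h/2$, then (3.4) and (3.6) give
$$\langle p,x-u\rangle\ge\frac{\|q\|+\mu\rho}{2M^3}\ge\frac{\|p\|}{2M^3}.$$
In the other two cases we claim that $|\mu|\rho\le M^{-3}\|p\|$.

- If $\mu<0$, then $M^5|\mu|\rho\le|\mu|d\le g\le M\|p\|+M|\mu|\rho$, which implies the claim.
- If $\mu\ge0$ and $h_*>h/2$, then $h'_*\ge M^{10}\rho/2$ by (3.4) and (3.5). By (3.7), $\mu h'_*\le M\|p'\|\le M^6\|p\|$, and the claim follows again.

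Since $|h-h_*|\le M\rho$, the claim and (3.6) give
$$\langle p,x-u\rangle\ge\Big(\frac{1-M^{-3}}M-\frac1{M^2}\Big)\|p\|\ge\frac{\|p\|}{2M}.$$

(D4) Let $\bar g=\max\{g,g'\}$, so that $|\mu|d\le\bar g$. By (3.3) and $\rho'\le M^3d$,
$$0<\|p'\|\le\|q'\|+|\mu|\rho'\le2M^3\bar g.$$
Consequently,
$$g\le M\|p\|+M|\mu|\rho\le M^{-4}\|p'\|+M^{-4}\bar g\le\bar g/2.$$
Thus $\bar g=g'$ and $\mu d\ge\bar g/2$, so $\mu\ge\kappa$. Now (3.7) gives
$$\langle p'+\kappa w_{A'},x'-u'\rangle\ge\kappa(h+h'_*)+\kappa(h'-h'_*)=\frac{\|p'\|}{4M^3}.$$
The assertion follows because $\|p'+\kappa w_{A'}\|\le\frac54\|p'\|$. □

## 4. An Algorithm Independent of the Magnitudes of the Data

We first construct a search that keeps producing admissible pairs as long as it receives cuts.

### 4.1. A cutting-plane procedure

Guarantees of the following kind are known for the inscribed ellipsoid and volumetric methods [18, 19], and we claim no novelty for the bound. We prove the exact form that we need.

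**Lemma 4.1**: *Let $R\ge2$ and $0<\varepsilon\le1$. There is a deterministic procedure that repeatedly announces a point $z^\circ$ and a nonsingular matrix $Q$, and receives a nonzero vector $c$, with the following property. Suppose that some ball $S\subseteq[-R,R]^E$ of radius $\varepsilon$ satisfies*
$$\langle c,z-z^\circ\rangle\le\|Qc\|\qquad(z\in S)\tag{4.1}$$
*for all answers so far. Then the next announcement satisfies*
$$|\langle b,z-z^\circ\rangle|\le5n\|Qb\|\quad(z\in S,\ b\in\mathbf R^E),\qquad|z^\circ_i|+\|Q\chi_i\|\le R\quad(i\in E).\tag{4.2}$$
*As long as such a ball exists, the procedure makes $\mathrm O(n\log(nR/\varepsilon))$ updates in total. Every answer causes an update, and each update takes $\mathrm O(n^\omega)$ operations.*

(Proof) We keep a list of triples $(v_i,\gamma_i,q_i)$ with $v_i\ne\mathbf 0$ and $\|q_i\|\le1$, such that $\langle v_i,z\rangle\le\gamma_i$ on $S$ and
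$$\textstyle\sum v_i=\mathbf 0,\qquad\sum\gamma_i=n,\qquad\det G>0\ \text{ for }G=\sum v_iq_i^{\top}.$$
The initial list consists of $(\pm\chi_j/(2R),\frac12,\pm\chi_j)$ for $j\in E$, so that $G=I/R$.

For $z\in S$ the slacks $s_i(z)=\gamma_i-\langle v_i,z\rangle$ are nonnegative and sum to $n$. Hence $\|G^\top(z-z')\|\le2n$ for $z,z'\in S$, and $\|G\|\le n/\varepsilon$. The potential $\Phi=\ln\det G$ therefore starts at $-n\ln R$ and never exceeds $n\ln(n/\varepsilon)$. By the power series of the logarithm, replacing $G$ by $G(I+X)$ with $\|X\|_F\le\frac12$ changes $\Phi$ by at least $\mathrm{tr}X-\|X\|_F^2$.

Write $G^{-1}v_i=\sigma_ie_i$ with $\sigma_i>0$ and $\|e_i\|=1$. Then $\sum\sigma_ie_i=\mathbf 0$ and $\sum\sigma_ie_iq_i^\top=I$. Put
$$\textstyle P=\sum\sigma_ie_ie_i^\top,\qquad\eta=\sum\sigma_i-n=\sum\sigma_i(1-\langle e_i,q_i\rangle)\ge\frac12\sum\sigma_i\|e_i-q_i\|^2.$$
For any vectors $b_i$,
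$$\textstyle\|\sum\sigma_ie_ib_i^\top\|_F^2\le\|P\|\sum\sigma_i\|b_i\|^2.\tag{4.3}$$
Taking $b_i=e_i-q_i$ shows that $\nu=\|P-I\|_F$ satisfies $\nu^2\le2\eta(1+\nu)$. Thus $\nu\le2\eta+\sqrt{2\eta}$.

*Alignment.* If $\eta\ge0.01$, replace each $q_i$ by $q_i+(e_i-q_i)/(1000\eta)$. Here $X=(P-I)/(1000\eta)$ and $\nu\le17\eta$. So $\Phi$ rises by at least $0.001-0.017^2>0.0007$.

Now suppose $\eta<0.01$. Then $\|P\|,\|P^{-1}\|\le1.2$. Define $Q=G^{-1}/4$, and define $z^\circ$ by $PG^\top z^\circ=\sum\gamma_ie_i$. For $z\in S$ we have $PG^\top(z^\circ-z)=\sum s_i(z)e_i$. Hence $\|G^\top(z-z^\circ)\|\le1.2n$, which gives the first part of (4.2).

The remaining updates use one common operation. Take a triple $(v,\gamma,q)$ such that $e=G^{-1}v$ is a unit vector and $\|q\|\le1$, and take $|\theta|\le0.05$. The numbers $\xi_i=\langle e_i,P^{-1}e\rangle$ satisfy $|\xi_i|\le1.2$ and
$$\textstyle\sum\xi_iv_i=v,\quad\sum\xi_i\gamma_i=\langle v,z^\circ\rangle,\quad\sum\sigma_i\xi_i=0,\quad\sum\sigma_i\xi_i^2\le1.2.$$
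Multiply each $(v_i,\gamma_i)$ by $1-\theta\xi_i>0$ and append $(\theta v,\theta\gamma,q)$. The normals still sum to zero, and the right-hand sides sum to $n+\theta(\gamma-\langle v,z^\circ\rangle)$. Moreover,
$$\textstyle X=\theta\big(eq^\top-\sum\sigma_i\xi_ie_iq_i^\top\big).$$
By (4.3), $\|X\|_F\le2.2|\theta|$. Since $\sum\sigma_i\xi_i=0$, we also have $\mathrm{tr}X\ge\theta\langle e,q\rangle-1.2\eta|\theta|$.

Finally, rescale all $(v_i,\gamma_i)$ so that $\sum\gamma_i=n$. In both uses below the resulting inequalities are valid on $S$, so the sum before rescaling is positive. Altogether $\Phi$ changes by at least
$$\theta\langle e,q\rangle-\theta(\gamma-\langle v,z^\circ\rangle)-0.012|\theta|-5\theta^2.\tag{4.4}$$

*Insertion.* For $c$ satisfying (4.1), take $v=c/\|G^{-1}c\|$, $\gamma=\langle v,z^\circ\rangle+\frac14$, $q=e$, and $\theta=0.05$. By (4.4), $\Phi$ rises by at least $0.02$.

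*Deletion.* Suppose that the list has at least $300n$ members and that $z^\circ$ satisfies all of them. Some $j$ has $\sigma_j\le0.0034$. Take $(v,\gamma,q)=(v_j/\sigma_j,\gamma_j/\sigma_j,q_j)$ and $\theta=-\sigma_j/(1-\sigma_j\xi_j)$. The appended triple cancels the $j$th one, and we remove both. By (4.4), $\Phi$ falls by at most $0.004$.

The procedure always takes the first applicable action below.

1. If $\eta\ge0.01$, align.
2. If $z^\circ$ violates the $j$th inequality, insert $c=v_j$ and merge the two parallel triples. Merging adds their pairs $(v,\gamma)$ and takes the weighted mean of their vectors $q$ that preserves $G$.
3. If the list has at least $300n$ members, delete one.
4. If $|z^\circ_i|+\|Q\chi_i\|>R$, insert $c=\pm\chi_i$ with $\langle c,z^\circ\rangle=|z^\circ_i|$. This $c$ satisfies (4.1).
5. Announce $(z^\circ,Q)$ and insert the answer.

The list never has more than $300n$ members, so an update takes $\mathrm O(n^\omega)$ operations. There are no more deletions than insertions. The range of $\Phi$ now gives the bound on the number of updates. □

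### 4.2. Generic trial points

We must move $z^\circ$ away from many hyperplanes at once. The next lemma is a weak but quickly computable counterpart of Bang's plank theorem [1].

**Lemma 4.2**: *Given nonzero $b_1,\dots,b_N\in\mathbf R^{\{0\}\cup E}$, we can compute in polynomially many operations a vector $t\in[0,1]^{\{0\}\cup E}$ with $t_0=1$ and*
$$|\langle b_j,t\rangle|\ge\frac{\|b_j\|_\infty}{N^2(2n)^{11}}\qquad(j=1,\dots,N).$$
*Suppose that $N=\mathrm O(n^2)$ and that, apart from coordinate $0$, all but at most one of the $b_j$ are specified differences of $n+1$ given points. Then $\mathrm O(n^2\log^2(2n))$ operations suffice.*

(Proof) For each $j$ choose a coordinate $i(j)$ with $|b_{j,i(j)}|\ge\|b_j\|_\infty/n$. We build vectors $t^I$ on intervals $I$ of coordinates along a balanced binary tree. A singleton receives the entry $1$. Adjacent intervals $I',I''$ are merged by $t^I=(t^{I'},\tau t^{I''})$ for some $\tau\in[0,1]$. Put
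$$d_j(I)=\sum_{i\in I}b_{j,i}t^I_i,\qquad\Psi(I)=\sum_{j:\,i(j)\in I}\left|\frac{b_{j,i(j)}}{d_j(I)}\right|^{1/2}.$$
We shall choose $\tau$ so that $\Psi(I)\le32\Pi$, where $\Pi=\Psi(I')+\Psi(I'')$. At the root this gives $\Psi\le N(2n)^5$, which implies the stated inequality.

For $j$ with $i(j)\in I$, let $\pi_j$ be its term in $\Pi$, and write $d'=d_j(I')$ and $d''=d_j(I'')$. Put $\tau_j=-d'/d''$ if $|d'|\le2|d''|$, and $\tau_j=0$ otherwise. For every $\tau\in[0,1]$,
$$|d'+\tau d''|\ge\tfrac12\max\{|d'|,|d''|\}\,|\tau-\tau_j|.$$
Hence $\Psi(I)\le\sqrt2\sum\pi_j|\tau-\tau_j|^{-1/2}$.

Start with the interval $[0,1]$ and with all these $j$ active. At stage $l=0,1,\dots$, divide the active indices according to the side of the midpoint on which $\tau_j$ lies. Keep the group of smaller $\pi$-weight, and keep the outer third of the interval on its side. The discarded indices have weight at most $2^{-l}\Pi$, and their $\tau_j$ are at distance at least $3^{-l}/6$ from the new interval. When no index is active, take any $\tau$ in the interval. Then
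$$\Psi(I)\le\sqrt{12}\,\Pi\sum_{l\ge0}(\sqrt3/2)^l<32\Pi.$$
Each $\pi_j$ is at least $1/(n+1)$, so there are $\mathrm O(\log(2nN))$ stages.

In the special case, a merge updates the partial sums of the given points and of the exceptional vector in $\mathrm O(n)$ operations. Each $d_j$ is then available in constant time, and each $j$ takes part in $\mathrm O(\log(2n))$ merges.

To find the $i(j)$ we split the point set recursively, in the manner of [2]. Take a coordinate of largest range and split at its largest gap, which is at least $1/n$ of that range. Assign this coordinate to all separated pairs, using coordinate $0$ instead whenever its entry is larger in absolute value. Coinciding points receive coordinate $0$. Keep each part sorted in every coordinate by balanced trees, and move only the smaller part at each split. This takes $\mathrm O(n^2\log^2(2n))$ operations. □

We now fix
$$R=K+1,\qquad N=|\mathcal A|+1,\qquad\Gamma=50n^3RN^2(2n)^{11},\qquad M=3\Gamma,\qquad\varepsilon=M^{-17}.\tag{4.5}$$
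Let $T=\mathrm O(n\log(nK))$ be the bound on the number of updates in Lemma 4.1.

**Proposition 4.3**: *For $0<\delta\le1$ there is a procedure, called a search with precision $\delta$, that repeatedly presents a flat $A$ and a $(\delta/M)$-generic point $x$ in $A$, and receives a nonzero vector $c=c_A$. Suppose that all answers so far are $\varepsilon$-cuts for one $\delta$-separated point $z^*\in D$. Then the next pair $(A,x)$ is $(\delta/M)$-admissible for $z^*$. Up to that time the search has used at most $T$ updates and $\mathrm O(n^\omega T)$ operations.*

(Proof) Run the procedure of Lemma 4.1 and pass every answer to it. Initially $A=\mathbf R^E$. Let $S$ be the ball of radius $\varepsilon$ about $z^*$ in $\mathbf R^E$. We maintain (4.1) and $z^*\in A$ by induction.

Let $(z^\circ,Q)$ be announced, and let $\mathrm{pr}$ be the orthogonal projection onto $A$. For $a\in\mathcal A$ let $k_a$ be an integer nearest to $\langle a,\mathrm{pr}(z^\circ)\rangle$. Treat $w$ as one additional normal, with $k_w=\beta$. Apply Lemma 4.2 to the vectors
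$$b_a=\Big(\langle a,\mathrm{pr}(z^\circ)\rangle-k_a,\ \frac{Qa_A}{8nR}\Big)$$
for all these normals with $a_A\ne\mathbf 0$. Put
$$v=(t_1,\dots,t_n)/(8nR),\qquad x=\mathrm{pr}(z^\circ+Q^\top v).$$
Then $\langle a,x\rangle-k_a=\langle b_a,t\rangle$. By (4.2) and $\|v\|\le1$,
$$|\langle a,z^*-x\rangle|=|\langle a_A,z^*-z^\circ-Q^\top v\rangle|\le6n\|Qa_A\|.$$
Together with Lemma 4.2 this gives
$$|\langle a,z^*\rangle-k_a|\le\Gamma\,|\langle a,x\rangle-k_a|.\tag{4.6}$$
This inequality is trivial when $a_A=\mathbf 0$. For $a=w$ it is (3.2).

If $x$ is $(\delta/M)$-generic in $A$, present $(A,x)$. Otherwise some $a\in\mathcal A$ with $a_A\ne\mathbf 0$ has $\langle a,x\rangle$ within $\delta\|a\|/M<\frac14$ of an integer. This integer is $k_a$, because (4.2) gives
$$|\langle Qa_A,v\rangle|\le R\|a_A\|_1\|v\|\le\|a\|/8<\tfrac14.$$
By (4.6), $|\langle a,z^*\rangle-k_a|<\delta$, and separation implies $\langle a,z^*\rangle=k_a$. Intersect $A$ with this hyperplane and choose $x$ again. The dimension of $A$ drops, so this happens at most $n$ times in the whole search.

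If the answer $c=c_A$ is an $\varepsilon$-cut, then every $z\in S$ satisfies
$$\langle c,z\rangle\le\langle c,x\rangle=\langle c,z^\circ+Q^\top v\rangle\le\langle c,z^\circ\rangle+\|Qc\|.$$
This is (4.1). The special case of Lemma 4.2 applies with the points $\mathbf 0$ and $Q(\chi_i)_A/(8nR)$, so each choice of $x$ costs $\mathrm O(n^\omega)$ operations. □

### 4.3. Separation from the effective domain

Rule (C1) needs a violated domain inequality, whereas Assumption (A) supplies only $\mathbf 0\le z\le\bar u$.

**Lemma 4.4**: *For any sequence of $k$ points, we can decide for each whether it lies in $D$, and otherwise find a domain inequality that it violates. In total this takes $\mathrm O(kn+n^2\log(nK))$ evaluations and $\mathrm O(kn^2+n^3\log(nK))$ operations.*

(Proof) Some cell of $D$ has least vertex $\mathbf 0$. Since $\mathrm{dom}f$ is closed under maximum, any $X\ne E$ with $\chi_X\in\mathrm{dom}f$ can be enlarged by one element with this property preserved. Thus $\mathrm O(n^2)$ evaluations find a cell of $D$ with least vertex $\mathbf 0$. Its barycenter $\bar z$ is interior to $D$.

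A domain inequality holds at $x$ if and only if it holds at all vertices of the carrier of $x$. Test $x$ against the inequalities already known. If it passes, evaluate $f$ at those vertices. Either $x\in D$, or we obtain a vertex $v\notin\mathrm{dom}f$ that satisfies all known inequalities. There are only $2|\mathcal A|$ domain inequalities, so it suffices to find one violated by $v$ with $\mathrm O(\log(nK))$ evaluations.

Let $z(\theta)=(1-\theta)\bar z+\theta v$. Its coordinatewise rounding, with halves rounded up, lies in $\mathrm{dom}f$ at $\theta=0$ but not at $\theta=1$. Bisect until the interval of $\theta$ is shorter than $1/K$. The two roundings then differ by at most one in each coordinate.

Change the differing coordinates one at a time, in the order in which $z(\theta)$ passes the corresponding half-integers. A second bisection yields $p\in\mathrm{dom}f$ and $p'=p\pm\chi_i\notin\mathrm{dom}f$ with $\|p'-z(\theta)\|_\infty\le\frac12$ for some $\theta<1$. If $p'$ violates a domain inequality $\langle a,z\rangle\le\gamma$, then $\langle a,z(\theta)\rangle\ge\gamma>\langle a,\bar z\rangle$. Hence $v$ violates it too.

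It remains to identify such an inequality. Assume $p'=p+\chi_i$; the other case follows by reflection. Put $z_0=0$ for all points, so that every domain inequality bounds a difference $z_j-z_l$ with $j,l\in E\cup\{0\}$. Call $(j,l)$ *tight* if its inequality is an equality at $p$. The inequalities violated by $p'$ correspond to the nonempty set $J=\{l\mid(i,l)\text{ is tight}\}$.

For $Y\subseteq E\cup\{0\}$, let $p[Y]=p+\chi_Y$ if $0\notin Y$, and $p[Y]=p-\chi_{E\setminus Y}$ otherwise. Then $p[Y]\in D$ if and only if no tight pair has $j\in Y$ and $l\notin Y$. Order the indices by decreasing $(\bar z-p)_j$, and let $Y_m$ consist of the first $m$. A tight pair has $(\bar z-p)_j<(\bar z-p)_l$, so $p[Y_m\cup\{i\}]\in D$ if and only if $J\subseteq Y_m$. A third bisection finds the least such $m$, and the $m$th index belongs to $J$.

The three bisections use $\mathrm O(\log(nK))$ evaluations and $\mathrm O(n\log(nK))$ operations. □

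### 4.4. A two-search algorithm

*Applying* a rule of Section 3 means giving its vector to the search concerned, or stopping with the point that the rule specifies.

**Procedure** One$(w,\beta,\delta)$: Run one search with precision $\delta$, and put $r=\delta/M$. For each pair presented, apply (C1) if $x\notin D$. Otherwise apply (C2) if its condition holds, and (C3) if it does not.

**Procedure** Two$(w,\beta)$: Run two searches with precision $1$, with current pairs $(A,x)$ and $(A',x')$, and put $r=1/M$. Repeatedly take the first applicable action below.

1. If (C1) or (C2) applies to one of the pairs, apply it.
2. If $\langle w,x\rangle>\beta$ or $\langle w,x'\rangle<\beta$, apply (C3) to that pair.
3. Now (3.4) holds. Apply the appropriate rule among (D1)–(D4).

A procedure is *abandoned* if one of its searches exceeds $T$ updates or an instruction cannot be executed. The latter happens, for example, when a prescribed cut is zero or a sum to be rescaled is not positive.

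**Algorithm** TS

**Input**: An oracle for $f$, the least and greatest elements of $\mathrm{dom}f$, and $w,\beta$.

**Output**: An optimal solution of $(P)$, or a report that $(P)$ is infeasible.

**Step 1**: Let $x^0$ be the output of One$(\mathbf 0,0,1)$. If $\langle w,x^0\rangle\le\beta$, return $x^0$.

**Step 2**: Run One$(w,\beta,M^{-14})$, Two$(w,\beta)$, and Two$(-w,-\beta)$.

**Step 3**: Among the points obtained in Step 2, return one with the least value of $\hat f$. If all three procedures were abandoned, report infeasibility.

(End)

### 4.5. Validity of the algorithm

**Theorem 4.5**: *Let $f$ be a real-valued L♮-convex function satisfying* (A), *and let $w\in\mathbf R^E$ and $\beta\in\mathbf R$ be arbitrary. Algorithm* TS *finds an optimal solution of $(P)$, or correctly reports that no point of $D$ is feasible. It uses $\mathrm O(n^2\log(nK))$ evaluations of $f$ and $\mathrm O(n^{\omega+1}\log(nK))$ operations.*

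(Proof) Suppose first that $L$ has a $\delta$-separated zero $z^*$ on $H$, where $\delta\in\{1,M^{-14}\}$, and consider One$(w,\beta,\delta)$. If all earlier answers are $\varepsilon$-cuts for $z^*$, the current pair is admissible by Proposition 4.3. Since $s=\delta/M^3\ge\varepsilon$, Lemma 3.3 gives another $\varepsilon$-cut or a minimizer on $H$. By induction the procedure is never abandoned. It can give at most $T$ answers, so it stops with a minimizer on $H$.

The same induction applies to Two$(w,\beta)$ in case (b) of Proposition 3.1. The two searches have targets $u$ and $u'$. Action 2 satisfies the hypothesis of (C3), because $\langle w,u\rangle<\beta<\langle w,u'\rangle$. Action 3 is justified by Theorem 3.4. Hence this procedure stops with a minimizer on $H$ after at most $2T$ answers. Case (c) is symmetric.

In Step 1 we have $H=\mathbf R^E$, and an integral minimizer of $f$ serves as $z^*$. Thus $x^0$ minimizes $\hat f$, and it is optimal for $(P)$ if it is feasible.

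Suppose that $x^0$ is infeasible. Any point returned in Step 2 lies in $D\cap H$, whichever case of Proposition 3.1 holds. For (C2) this follows from genericity, and for (D2) from the convexity of $D$. In particular, nothing is returned when no point of $D$ is feasible.

If some point of $D$ is feasible, the segment from an optimal solution to $x^0$ meets $H$ in an optimal solution. By Proposition 3.1, at least one procedure of Step 2 returns a minimizer on $H$. Hence Step 3 is correct.

The algorithm runs at most six searches. Each presents $\mathrm O(T)$ points and uses $\mathrm O(n^\omega T)$ operations. A point costs at most $n+1$ evaluations and $\mathrm O(n^2)$ further operations. Adding the cost of Lemma 4.4 gives the stated bounds. □

Every vertex of the carrier of $x^0$ minimizes $f$. Hence Step 1 alone finds an integral minimizer of an L♮-convex function satisfying (A) within the same bounds.

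## 5. An Extension to Several Constraints

Multiple inequalities were left open in [7]. Our method allows any number of them, provided that all but one have integral data.

**Theorem 5.1**: *Under the assumptions of Theorem* 4.5, *add to $(P)$ a system $Wx\le b$ of $m\ge1$ inequalities. Suppose that $W$ and $b$ are integral and that the entries of $W$ have absolute value at most $U\ge1$. The resulting problem can be solved with*
$$\mathrm O\big(n^2(\log(nmK)+\min\{m,n\}\log(2nU))\big)$$
*evaluations. The number of operations is polynomial in $n$, $m$, $\log K$, and $\log U$, where rounding is now allowed for numbers polynomially bounded in $n$, $K$, and $U$.*

(Proof) Check and discard the zero rows of $W$. Add the other rows to $\mathcal A$, restrict $\hat f$ to $D'=D\cap\{x\mid Wx\le b\}$, and count $Wx\le b$ among the domain inequalities. Flats, carriers, genericity, and separation now refer to the enlarged arrangement (2.1). The set $D'$ is a union of its faces, and $\hat f$ is affine on each of them. The gradient along a flat is obtained by projecting the gradient on the Freudenthal carrier.

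The original $\mathcal A$ is totally unimodular. Laplace expansion along the rows of $W$ therefore bounds every subdeterminant of the enlarged system by $\Delta=(nU)^{\min\{m,n\}}$. Hence all vertices of the arrangement are $\Delta^{-1}$-separated.

For two vertices $u,u'$ of one face, $\langle a,u\rangle$ and $\langle a,u'\rangle$ lie in a common interval $[k,k+1]$ with $k\in\mathbf Z$. Their distances from either end are zero or at least $1/\Delta$. So $(1-t)u+tu'$ is $(\delta/\Delta)$-separated whenever $\delta\le t\le1-\delta$. Proposition 3.1 thus holds with an $(M^{-14}/\Delta)$-separated zero in (a), and with $\Delta^{-1}$-separated zeros in (b) and (c). The rest of Section 3 does not use the integrality of $u,u'$ and is unchanged.

Put $\Lambda=2nU$, so that $\|a\|\le\Lambda$ for all $a\in\mathcal A$. Compute $N$ and $\Gamma$ in (4.5) from the enlarged $\mathcal A$, and take $M=3\Gamma\Lambda^2\Delta$ and $\varepsilon=M^{-17}$. In the proof of Proposition 4.3, replace $8nR$ by $8nR\Lambda$. Then $|\langle Qa_A,v\rangle|\le\frac18$ for $a\in\mathcal A$, and (4.6) holds with $\Gamma\Lambda\le M/3$ in place of $\Gamma$. A failure of genericity now gives
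$$|\langle a,z^*\rangle-k_a|\le\Gamma\Lambda^2\delta/M<\delta/\Delta.$$
So the search with precision $\delta$ is valid for $(\delta/\Delta)$-separated targets.

The proof of Theorem 4.5 now applies. In Step 1 the target is a vertex minimizing $\hat f$ on $D'$, and if that step is abandoned, then $D'$ is empty. The number of evaluations is $\mathrm O(n^2\log M)$, and each of the $\mathrm O(n\log M)$ updates and choices of a point takes polynomially many operations. □

## 6. Concluding Remarks

The numbers of evaluations and operations in Theorem 4.5 depend only on $n$ and $K$. By Theorem 5.1, the same number of evaluations suffices with any fixed number of additional integral constraints whose coefficients are polynomial in $nK$.

Our bounds count real arithmetic operations, and we have not analyzed bit lengths. The arithmetic term is comparable to that of the deterministic algorithm in [5], but its dependence on $n$ is larger than the nearly cubic one of the randomized methods in [5, 12]. Unlike the algorithm of [7], ours returns a solution without an optimal multiplier. We do not know whether $\mathrm O(n^2\log(nK))$ evaluations suffice for two inequalities with arbitrary real coefficients.
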